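# The Possible Moment Thresholds for Linear Stochastic Approximation and TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear stochastic approximation with a constant step-size $\epsilon$, driven by a finite Markov chain, and ask how many moments of the error stay bounded. Srikant and Ying (2019) bounded the moments up to an order of about $1/\epsilon$, and gave a scalar example in which moments of much higher order are infinite. We determine all exponents $r$ for which the threshold order can grow like $\epsilon^{-r}$. We show that: (i) in dimension $d$ the threshold is either $\Theta(1/\epsilon)$ or $\Omega(\epsilon^{-1-1/d})$, under i.i.d. noise it is either $\Theta(1/\epsilon)$ or $\Omega(\epsilon^{-2})$, and both gaps are sharp for $d\ge2$; (ii) the set of exponents is exactly $\{1\}\cup[2,\infty]$ for i.i.d. noise and $[1,\infty]$ for Markovian noise; and (iii) the threshold can be finite but exponentially large, and it can alternate between finite and infinite values infinitely often as $\epsilon\to0$. As an application, GTD and GTD2 always have $\Omega(\epsilon^{-2})$ bounded moments, and this order is exact on an open set of off-policy problems.

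## 1. Introduction

Policy evaluation with linear function approximation leads to recursions in which the current estimate is multiplied by a random matrix close to the identity and then shifted by a random vector. Even when the mean matrix is stable, an unusual run of samples can amplify the error. With a constant step-size such runs keep occurring, so the error may have only finitely many bounded moments. We study how the number of these moments depends on the step-size $\epsilon$.

Srikant and Ying (2019, Theorem 9) bounded the moments up to order $1/(\epsilon\tau)$, where $\tau=O(\log\frac1\epsilon)$ is a mixing time. Their scalar example shows that moments of order $\omega(1/\epsilon)$ can be infinite. Huo et al. (2022) relaxed their sufficient condition. Bounds up to order $c/\epsilon$ were proved by Durmus et al. (2022) for uniformly ergodic chains and by Samsonov et al. (2024) for TD learning, and Durmus et al. (2021) gave a scalar example in which moments of order $C/\epsilon$ fail. For a fixed step-size, the tail index has been studied through the theory of Kesten (1973); see Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021). These results settle the worst case. They do not say which other orders are possible, or which order applies to an algorithm such as GTD.

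Our first result is a gap theorem. If an instance has more than $O(1/\epsilon)$ bounded moments, then it has polynomially more, and we give finite-time bounds throughout the extended range. The guaranteed gain is a factor $1/\epsilon$ for i.i.d. noise, but only $\epsilon^{-1/d}$ for Markovian noise in dimension $d$.

Our second result is a collection of examples showing that no other exponent is excluded. A family of four $4\times4$ matrices, sampled independently, produces every real exponent above $2$. Markov chains produce every real exponent between $1$ and $2$. In a further example, heavy tails appear and disappear infinitely many times as the step-size decreases.

We borrow several tools from switched linear systems: the joint spectral radius and its Markovian version (Berger and Wang, 1992; Kozyakin, 2014), extremal norms (Barabanov, 1988; Wirth, 2002), and the triangular form of marginal systems (Chitour et al., 2012). It is classical that exponential stability of a switched system survives discretization (Molchanov and Pyatnitskiy, 1989), so our contribution lies in the marginal case. There, Protasov and Jungers (2015) found non-integer polynomial growth in time. Our question concerns the dependence of an exponential growth rate on the step-size. The power $1/d$ comes from the familiar perturbation of a Jordan block (Moro et al., 1997).

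Section 2 contains the gap theorem and the examples. Section 3 treats TD learning, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Moment Thresholds under Markov Noise

Consider the recursion in $\mathbb R^d$

$$\Theta_{k+1}=\Theta_k+\epsilon\big(A(X_k)\Theta_k+b(X_k)\big).\tag{1}$$

An *instance* consists of the chain $\{X_k\}$ and the functions $A$ and $b$. None of these depends on $\epsilon$. The *moment threshold* of an instance is

$$p^*(\epsilon)=\sup\Big\{p>0:\ \sup_kE\|\Theta_k\|^p<\infty\text{ for every deterministic }(\Theta_0,X_0)\Big\}.$$

The instance has *exponent* $r$ if $\log p^*(\epsilon)/\log\frac1\epsilon\to r$ as $\epsilon\to0$.

### 2.1 Notation, Assumptions, and Key Ideas

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|Y\|_{L^p}=(E\|Y\|^p)^{1/p}$, and $b_{\max}=\max_i\|b(i)\|$. Positive constants $c,C$ may depend on the instance and change from line to line. They never depend on $\epsilon$, $k$ or $p$. All statements are for sufficiently small $\epsilon$, and $\tilde\Theta$ hides powers of $\log\frac1\epsilon$.

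- **Assumption 1:** $\{X_k\}$ is an irreducible, aperiodic chain on a finite set $\mathcal S$, with stationary distribution $\pi$, and $\sum_i\pi(i)b(i)=0$.
- **Assumption 2:** $\bar A=\sum_i\pi(i)A(i)$ is Hurwitz. We let $P>0$ solve $\bar A^\top P+P\bar A=-I$, and we denote its largest eigenvalue by $\gamma_{\max}$.

**Remark 1.** Srikant and Ying also normalize $\|A(i)\|\le1$. Dividing $A$ and $b$ by a constant only rescales $\epsilon$. After this rescaling, all our examples satisfy their assumptions.

Let $\Gamma_k=(I+\epsilon A(X_{k-1}))\cdots(I+\epsilon A(X_0))$. A *path* is a sequence of states whose transitions have positive probability. Let $G_k$ be the maximum of $\|\Gamma_k\|$ over all paths. Since $G_{k+l}\le G_kG_l$, we can define

$$g(\epsilon)=\max\Big\{0,\ \lim_{k\to\infty}\tfrac1k\log G_k\Big\}.$$

Clearly $g(\epsilon)\le C\epsilon$. The first idea is that $p^*$ is always of the same order as $1/g$. The reason is that preventing contraction costs a constant amount of log-probability per step, however small $\epsilon$ is.

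The second idea is to study $g$ through an ODE. Let $\mathcal A$ be the finite set of averages of $A$ over simple cycles of the chain, including self-loops. By circling these cycles, the noise can imitate the switched ODE $\dot\theta=B(t)\theta$ with $B(t)\in\mathcal A$. The growth rate of this ODE is

$$\sigma=\lim_{t\to\infty}\frac1t\log\sup\Big\{\|e^{t_nB_n}\cdots e^{t_1B_1}\|:\ n\ge1,\ B_j\in\mathcal A,\ t_j\ge0,\ \textstyle\sum_jt_j=t\Big\}.$$

When $\sigma=0$, any exponential growth comes from the discretization error, which is $O(\epsilon^2)$ per step. For i.i.d. noise, this error respects the invariant subspaces of $\mathcal A$. For Markovian noise it need not, and a Jordan block can amplify it.

The third idea produces irrational exponents. We build systems that gain $\epsilon^2x$ and lose $\epsilon y$ in a step, where two different decay rates force $x\lesssim y^a$. The best net gain, $\max_y(\epsilon^2y^a-\epsilon y)$, is of order $\epsilon^{1+1/(1-a)}$.

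### 2.2 Finite-Time Bounds Beyond Order $1/\epsilon$

We need three lemmas, which are proved in Appendices A–C. The point of the first is that its right-hand side does not involve $\epsilon$.

**Lemma 2.** *For every initial state and every $k\ge0$,*
$$\Pr\big(\|\Gamma_k\|>Ce^{-c\epsilon k}\big)\le Ce^{-ck}.$$

Splitting the expectation according to this event gives, for $p\ge1$,

$$\|\Gamma_k\|_{L^p}\le\psi_k:=Ce^{-c\epsilon k}+CG_ke^{-ck/p}.\tag{2}$$

Unrolling (1), and using the Markov property and Minkowski's inequality, we get

$$\|\Theta_k\|_{L^p}\le\psi_k\|\Theta_0\|+\epsilon b_{\max}\sum_{j<k}\psi_j.\tag{3}$$

**Lemma 3.** *We have $c/g(\epsilon)\le p^*(\epsilon)\le C/g(\epsilon)$, where $1/0=\infty$.*

*Moreover, (1) has a stationary solution $\Theta^\circ_k$. Suppose that, for each $i$, the law of $\Theta_0^\circ$ given $X_0=i$ is not carried by an affine hyperplane. Then $E\|\Theta^\circ_0\|^p$ is finite for $p<p^*(\epsilon)$ and infinite for $p>p^*(\epsilon)$.*

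**Lemma 4.** *Suppose $\sigma\le0$. There is an integer $1\le h\le d$ such that*
$$G_k\le C\eta^{1-h}e^{C\epsilon\eta k}\qquad\text{for all }k\ge0\text{ and }\epsilon^{1/h}\le\eta\le1,$$
*with $C$ independent of $\eta$. If every state has a self-loop, this holds for $\epsilon\le\eta\le1$. If $\sigma<0$, then $g(\epsilon)=0$.*

**Theorem 5.**

*(a) If $\sigma>0$, then $p^*(\epsilon)=\Theta(1/\epsilon)$.*

*(b) Suppose $\sigma\le0$. Let $r_0=2$ if every state has a self-loop, as is the case for i.i.d. noise. Otherwise let $r_0=1+1/h\ge1+1/d$. Then, for all $k\ge0$ and $1/\epsilon\le p\le c\epsilon^{-r_0}$,*
$$\|\Theta_k\|_{L^p}\le C(p\epsilon)^{h-1}\Big(e^{-ck/p}\|\Theta_0\|+p\epsilon\,b_{\max}\Big).\tag{4}$$
*In particular, $p^*(\epsilon)\ge c\epsilon^{-r_0}$. If $\sigma<0$, then $p^*(\epsilon)=\infty$.*

**Proof.** (a) By Berger and Wang (1992), if a bounded set of matrices has joint spectral radius greater than $1$, then some finite product of its elements has spectral radius greater than $1$. The time-one maps of the switched ODE have joint spectral radius $e^\sigma$. Hence some $R=e^{t_nB_n}\cdots e^{t_1B_1}$ has spectral radius greater than $1$.

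Let $B_j$ come from a cycle of length $l_j$. Form a closed path that circles the $j$th cycle $\lfloor t_j/(\epsilon l_j)\rfloor$ times, for $j=1,\dots,n$, using connecting paths of bounded length. This path has length $O(1/\epsilon)$, and its matrix product tends to $R$ as $\epsilon\to0$. By continuity of the spectral radius, repeating it gives $g\ge c\epsilon$. Now apply Lemma 3.

(b) Take $\eta=c'/(p\epsilon)$ in Lemma 4. Choose the constant $c'\le1$ so that $C\epsilon\eta$ is at most half of the rate $c/p$ in (2). This $\eta$ is admissible when $1/\epsilon\le p\le c'\epsilon^{-r_0}$. We obtain $\psi_k\le C(p\epsilon)^{h-1}e^{-ck/p}$, and (3) gives (4). The last claim follows from Lemmas 3 and 4. ∎

**Remark 6.** The time scale $k\approx p$ in (4) cannot be shortened when $p^*$ is finite. In that case $g>0$, so $G_k\ge1$. Hence $\|\Gamma_k\|_{L^p}\ge\pi_*^{k/p}$ for some initial state, where $\pi_*$ is the smallest positive transition probability.

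### 2.3 Examples Attaining Every Exponent

By Lemma 3, the order of $p^*$ does not depend on $b$. In the examples we take $b$ to be an independent i.i.d. sequence, uniform on $\{-1,1\}^d$, which is adjoined to the state. This leaves $g$ unchanged. The most recent sign vector enters $\Theta^\circ_0$ as an independent summand, so the hyperplane condition of Lemma 3 holds. Thus $p^*$ is also the order beyond which the steady-state moments are infinite.

We specify a matrix $A$ by writing out $\dot\theta=A\theta$. For $a\in(0,1]$, consider four matrices acting on $\theta=(z,y,x,w)$:

$$
\begin{array}{c|cccc}
 & \dot z & \dot y & \dot x & \dot w\\ \hline
F & -z & z & 0 & 0\\
D & ax & -y & y-ax & -2aw\\
L_\pm & a(x\mp w) & -y & -ax & -2aw\pm ax
\end{array}\tag{5}
$$

Think of $z,y,x$ as amounts of mass. The matrix $F$ moves mass from $z$ to $y$, and $D$ returns it to $z$ through $x$. Under $L_\pm$, the mass leaving $y$ is lost, but alternating the two signs creates mass of order $\epsilon^2x$ per step.

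**Theorem 7.** *Let $A(X_k)$ be i.i.d. and uniform on $\{F,D,L_+,L_-\}$. Then Assumptions 1 and 2 hold, and*
$$p^*(\epsilon)=\tilde\Theta\big(\epsilon^{-1-\frac1{1-a}}\big)\ \text{ if }a<1,\qquad p^*(\epsilon)=e^{\Theta(1/\epsilon)}\ \text{ if }a=1.$$

**Theorem 8.** *Each of the following occurs for an instance satisfying Assumptions 1 and 2.*

*(a) For every $d\ge2$: $p^*(\epsilon)=\Theta(\epsilon^{-1-1/d})$ in dimension $d$.*

*(b) For every real $r\in(1,2]$: $p^*(\epsilon)=\tilde\Theta(\epsilon^{-r})$ in dimension $\lfloor1/(r-1)\rfloor+3$.*

*(c) In dimension $4$, for all large integers $n$: $p^*(1-2^{-1/n})<\infty$, while $p^*(1-2^{-1/(n+1/2)})=\infty$.*

The proofs are in Appendices D and E. By Theorem 5, an exponent $r>1$ requires $d\ge1/(r-1)$. The dimension in (b) is therefore within three of the smallest possible.

**Corollary 9.** *The set of exponents is $\{1\}\cup[2,\infty]$ for i.i.d. instances, and $[1,\infty]$ for Markovian instances.*

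**Proof.** Theorem 5 excludes all other values. By Theorem 5(a), the example of Srikant and Ying, with $A$ uniform on $\{1,-2\}$, has exponent $1$. If $A$ is uniform on $-I$ and the planar rotation by $90^\circ$, then $g=\frac12\log(1+\epsilon^2)$, so $p^*=\Theta(\epsilon^{-2})$. Theorems 7 and 8(b) supply the remaining values. ∎

**Remark 10.** The alternation in Theorem 8(c) is impossible for i.i.d. noise. If $\epsilon'<\epsilon$, then $I+\epsilon'A$ is a convex combination of $I$ and $I+\epsilon A$. Since every sequence of states is a path, $G_k(\epsilon')\le\max_{j\le k}G_j(\epsilon)$. Hence $g(\epsilon')\le g(\epsilon)$.

## 3. TD Learning

Consider a finite MDP with discount factor $\alpha\in(0,1)$ and a feature map $\phi$ of full rank. A behavior policy generates states $Z_k$ and actions $U_k$. We assume that $X_k=(Z_k,U_k,Z_{k+1})$ is irreducible and aperiodic on the triples of positive probability. Let $\rho(X_k)$ be the ratio of the target and behavior probabilities of $U_k$, and put

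$$M(X_k)=\rho(X_k)\,\phi(Z_k)\big(\phi(Z_k)-\alpha\phi(Z_{k+1})\big)^\top.$$

For a distribution $\mu$, write $M_\mu=\sum_i\mu(i)M(i)$, and similarly for other functions. After centering at the equilibrium point, the algorithms below have the form (1).

### 3.1 Off-Policy TD(0)

Here $A=-M$. Take two states with $\phi(1)=1$ and $\phi(2)=2$, as in Tsitsiklis and Van Roy (1996), and let $\alpha=0.9$. The action selects the next state. The behavior policy is uniform, and the target policy selects state $2$ with probability $0.8$. Then

$$M(1\to1)=0.04,\quad M(1\to2)=-1.28,\quad M(2\to1)=0.88,\quad M(2\to2)=0.64.\tag{6}$$

We have $\bar A=-0.07$, but the cycle $1\to2\to1$ has average $A=0.2$. So $\sigma>0$ and $p^*=\Theta(1/\epsilon)$.

If TD(0) is instead applied to stored transitions, presented in a Markovian order, then every exponent in $(1,\infty]$ occurs as well. Each matrix used for Theorems 7 and 8(b) is lower triangular in some ordering of the coordinates. Thus $I+\epsilon A$ is exactly a product of $d$ row updates $I+\epsilon e_jv^\top$, applied from the last row to the first. Such an update is a TD(0) step with $\rho=1$, current feature $e_j$ and next feature $(e_j+v)/\alpha$. Split each step in this way, and allow idle steps ($v=0$) between the original steps to keep the chain aperiodic. This divides $g$ by $d$ and multiplies $\bar A$ by a positive constant.

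### 3.2 GTD and GTD2

GTD and GTD2 (Sutton et al., 2008, 2009) update the weights $\theta$ together with an auxiliary vector $w$. With a common step-size, and in the saddle-point form of Liu et al. (2015), the matrix acting on $v=(\theta,w)$ is

$$A=\begin{pmatrix}0&M^\top\\-M&-H\end{pmatrix}.$$

Here $H=I$ for GTD and $H=\phi(Z_k)\phi(Z_k)^\top$ for GTD2. As usual, we assume that $M_\pi$ is nonsingular.

To check Assumption 2, let $\mu$ have full support, so that $H_\mu>0$. If $A_\mu v=\lambda v$ with $v\ne0$, then $\operatorname{Re}\lambda\,\|v\|^2=-w^*H_\mu w\le0$. Equality forces $w=0$, and then $\lambda=0$ and $M_\mu\theta=0$. In particular, $\bar A$ is Hurwitz.

**Theorem 11.** *For GTD and GTD2, the bound (4) holds with $h=1$ for $1/\epsilon\le p\le c/\epsilon^2$.*

*Suppose also that $M_\mu$ is singular, where $\mu$ is the stationary distribution of some chain with the same possible transitions as $\{X_k\}$. Then $p^*(\epsilon)=\Theta(\epsilon^{-2})$.*

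The proof is in Appendix F. By continuity, the additional hypothesis holds whenever $\det M_\mu$ takes both signs over such chains. This is an open condition on the features and the importance ratios.

In example (6), a chain that changes state with probability $s$ gives $M_\mu=0.34-0.54s$, which takes both signs. So, on the same data, TD(0) has $\Theta(1/\epsilon)$ bounded moments, while GTD and GTD2 have $\Theta(1/\epsilon^2)$.

## 4. Conclusions

The order $1/\epsilon$ found by Srikant and Ying is the correct moment threshold exactly when the switched ODE of cycle averages grows exponentially. Otherwise the range of bounded moments extends by a polynomial factor, and we have determined the best factor that can be guaranteed. We have also found every possible exponent, for both i.i.d. and Markovian noise.

Finite thresholds of order greater than $1/\epsilon$ occur only when $\sigma=0$. This is a boundary case for general matrices, but gradient TD methods lie on it for an open set of problems. Our constants depend on the instance, and the exact set of exponents in each fixed dimension remains open.

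## Appendix A. Proof of Lemma 2

Let $|v|_P=(v^\top Pv)^{1/2}$, and use the same notation for the operator norm. The Lyapunov equation gives
$$|I+t\bar A|_P\le1-4c_1t+O(t^2),\qquad c_1=\frac1{8\gamma_{\max}}.$$
Put $C_1=\max_i|A(i)|_P$ and $f=c_1/(2c_1+C_1)$.

Call a block of $L$ steps *bad* if the average of $A(X_j)$ over it differs from $\bar A$ by more than $c_1$ in $|\cdot|_P$. By the law of large numbers, we can fix $L$ so that a block is bad with probability at most $(2e)^{-1/f}$ from every initial state. This $L$ does not depend on $\epsilon$.

The product over any block has norm at most $e^{C_1\epsilon L}$. Over a block that is not bad, its norm is at most
$$1-3c_1\epsilon L+O(\epsilon^2L^2)\le e^{-2c_1\epsilon L}.$$

Let $n=\lfloor k/L\rfloor$. By the Markov property and a union bound over subsets, the probability that at least $fn$ of the first $n$ blocks are bad is at most $2^n(2e)^{-n}=e^{-n}$. Outside this event, the product over these blocks has norm at most $e^{-c_1\epsilon Ln}$. The incomplete last block and the change of norm contribute a constant factor. ∎

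## Appendix B. Proof of Lemma 3

If $1\le p<c/g$, with $c$ as in (2), then $\psi_k$ is summable, and (3) is bounded in $k$. This range is nonempty because $g\le C\epsilon$. Hence $p^*\ge c/g>1$.

Suppose $g>0$. Submultiplicativity gives $G_k\ge e^{gk}$, so
$$\max_iE\big[\|\Gamma_k\|^p\mid X_0=i\big]\ge\pi_*^ke^{pgk}.$$
This is unbounded when $p>\log(1/\pi_*)/g$. The solutions of (1) started at $e_j$ and at $0$ differ by $\Gamma_ke_j$. So one of these $d+1$ solutions has an unbounded $p$th moment for some initial state. This proves $p^*\le C/g$.

Now take a two-sided stationary chain, and start (1) from $0$ at time $-n$. Since $\psi_k$ is summable for $p=1$, the solutions converge in $L^1$, as $n\to\infty$, to a stationary solution $\Theta^\circ_k$. By Fatou's lemma, its $p$th moment is finite for $p<p^*$.

Conversely, suppose that this moment is finite for some $p\ge1$, and condition on $X_0=i$. Then $\Theta_0^\circ$ is independent of $\{X_k\}_{k\ge0}$, and $\Theta_k^\circ$ is still bounded in $L^p$. Let $\Delta$ be the difference of two independent copies of $\Theta_0^\circ$, and run both copies with the same future noise. It follows that $\Gamma_k\Delta$ is bounded in $L^p$.

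If $u$ is a top right singular vector of $\Gamma_k$, then $\|\Gamma_k\Delta\|\ge\|\Gamma_k\|\,|u^\top\Delta|$. The hyperplane condition gives $\min_{\|u\|=1}E|u^\top\Delta|^p>0$. By independence, $\Gamma_k$ is bounded in $L^p$. So is $\Theta_k=\Theta^\circ_k+\Gamma_k(\Theta_0-\Theta^\circ_0)$, again by independence. Therefore $p\le p^*$. ∎

## Appendix C. Proof of Lemma 4

### C.1 A family of norms

We recall the standard construction of extremal norms. Let $K\ne\{0\}$ be a subspace invariant under $\mathcal A$. For $\delta>0$ and $v\in K$, put
$$N_\delta(v)=\sup e^{-(\sigma+\delta)t}\|Rv\|,$$
where the supremum is over $t\ge0$ and all time-$t$ maps $R$ of the switched ODE. Rescale $N_\delta$ to have maximum $1$ on the unit sphere of $K$. The rescaled norms are $1$-Lipschitz. Along a sequence $\delta\to0$, they converge to a nonzero seminorm $N$ satisfying
$$N(e^{tB}v)\le e^{\sigma t}N(v)\qquad(B\in\mathcal A,\ t\ge0).$$
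The kernel of $N$ is a proper invariant subspace of $K$.

Start from $K=\mathbb R^d$ and repeat this construction on successive kernels. Choosing complements, we get $\mathbb R^d=U_1\oplus\dots\oplus U_h$ and norms $N_j$ on $U_j$. Every $B\in\mathcal A$ is block lower triangular, and the $j$th diagonal block of $e^{tB}$ has $N_j$-norm at most $e^{\sigma t}$.

For $0<\eta\le1$, define $|v|_\eta=\sum_j\eta^{j-1}N_j(v_j)$. Every matrix $Y$ satisfies
$$|Y|_\eta\le C\eta^{1-h}\|Y\|,\qquad\|Y\|\le C\eta^{1-h}|Y|_\eta.\tag{7}$$
If $Y$ is block lower triangular, then $|Y|_\eta\le C\|Y\|$. For $t\le\epsilon|\mathcal S|$, the off-diagonal blocks of $e^{tB}$ are $O(\epsilon)$, and each is weighted by at most $\eta$. Hence
$$|e^{tB}|_\eta\le e^{\sigma t}+C\epsilon\eta.\tag{8}$$

### C.2 Removing cycles

Write $T(i)=I+\epsilon A(i)$. We claim that, along every path,
$$\Gamma_k=T(s_n)\cdots T(s_1)\,Y_l\cdots Y_1,\qquad l\le k,$$
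where $s_1,\dots,s_n$ is a path of distinct states ending at $X_{k-1}$. Each factor has the form $Y_j=e^{t_jB_j}+O(\epsilon^2)$, with $B_j\in\mathcal A$ and $\epsilon\le t_j\le\epsilon|\mathcal S|$.

We use induction on $k$. If the next state is not in the list, append it. If it equals $s_j$, then $s_j,\dots,s_n$ is a simple cycle. Put $Q=T(s_{j-1})\cdots T(s_1)$, shorten the list to $s_1,\dots,s_j$, and set
$$Y_{l+1}=Q^{-1}T(s_n)\cdots T(s_j)\,Q=I+\epsilon\sum_{i=j}^nA(s_i)+O(\epsilon^2).$$
The error is uniform because $n\le|\mathcal S|$. This proves the claim.

By (7) and (8),
$$|Y_j|_\eta\le e^{\sigma\epsilon}+C\epsilon\eta+C\epsilon^2\eta^{1-h}.$$
For $\eta^h\ge\epsilon$, this is at most $1+C\epsilon\eta$, and (7) gives the bound on $G_k$. If $\sigma<0$, fix a small $\eta$. Then $|Y_j|_\eta\le1$ for small $\epsilon$, so $g=0$.

Finally, suppose every state has a self-loop. Then $A(i)\in\mathcal A$, so the remainder $T(i)-e^{\epsilon A(i)}$ is block lower triangular. Hence $|T(i)|_\eta\le1+C\epsilon\eta+C\epsilon^2$, which gives the bound for all $\eta\ge\epsilon$. ∎

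## Appendix D. Proof of Theorem 7

In this appendix and the next, $m=z+y+x$ and $N=\lceil1/\epsilon\rceil$. A *step* of a matrix $A$ is multiplication by $I+\epsilon A$.

### D.1 Two lemmas on the ratio of $x$ to $y$

**Lemma 12.** *Let $2\epsilon\le\delta<a\le1$. Let $x_k,y_k,V_k$ be nonnegative, with $y_k\le V_k$ and $x_0\le y_0$, and put $\bar V_k=\max_{j\le k}V_j$. Suppose that each $k$ satisfies one of the following:*

- *$x_{k+1}=x_k$ and $y_{k+1}\ge y_k$;*
- *$x_{k+1}\le(1-a\epsilon)x_k+\epsilon y_k$ and $y_{k+1}=(1-\epsilon)y_k$.*

*Then $sx_k-y_k\le(2s/\delta)^{1/(1-a+\delta)}\,\bar V_k$ for all $k$ and all $s>0$.*

**Proof.** Put $\beta=a-\delta$ and $Y_k=y_k^\beta\bar V_k^{1-\beta}\ge y_k$. We show by induction that $x_k\le2Y_k/\delta$. This holds at $k=0$, and steps of the first kind preserve it. For a step of the second kind,
$$x_{k+1}\le\tfrac2\delta Y_k\big(1-a\epsilon+\tfrac{\delta\epsilon}2\big)\le\tfrac2\delta Y_k(1-\beta\epsilon-\epsilon^2)\le\tfrac2\delta(1-\epsilon)^\beta Y_k\le\tfrac2\delta Y_{k+1},$$
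where we used $\log(1-\epsilon)\ge-\epsilon-\epsilon^2$. With $u=(2s/\delta)^{1/(1-\beta)}\bar V_k$, we conclude that $sx_k\le y_k^\beta u^{1-\beta}\le y_k+u$. ∎

**Lemma 13.** *Starting from $z,y,x\ge0$, take $N$ steps of $F$ and then $J\ge N$ steps of $D$. Then $m$ is unchanged, and at the end*
$$y\le(1-\epsilon)^Jm,\qquad x\ge\tfrac14(1-a\epsilon)^Jm,\qquad x\ge\epsilon Jy.$$
*In particular, let $\eta$ be a constant times a fixed positive power of $\epsilon$, and let $J=\lceil\epsilon^{-1}\log\frac1\eta\rceil$. Then $y\le\eta m$ and $x\ge\eta^am/8$.*

**Proof.** After the steps of $F$ we have $z\le m/2$, so the values $x',y'$ at that time satisfy $x'+y'\ge m/2$. At the end, $y=(1-\epsilon)^Jy'$ and
$$x=(1-a\epsilon)^Jx'+y'\epsilon\sum_{i=0}^{J-1}(1-\epsilon)^i(1-a\epsilon)^{J-1-i}.$$
The coefficient of $y'$ is at least $(1-a\epsilon)^J\big(1-(1-\epsilon)^J\big)\ge\frac12(1-a\epsilon)^J$. It is also at least $\epsilon J(1-\epsilon)^J$. This proves the three inequalities. For the last claim, $\epsilon^2J\to0$, so $(1-a\epsilon)^J\ge\eta^a/2$. ∎

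### D.2 The mean matrix and a Lyapunov function

In $4\bar A$, the coordinate $w$ decouples, with eigenvalue $-6a$. The other eigenvalues solve
$$(\zeta+1)(\zeta+3)(\zeta+3a)=3a.$$
When $\operatorname{Re}\zeta\ge0$, the left side has modulus at least $9a$. So $\bar A$ is Hurwitz.

All four steps in (5) preserve the cone $\{z\ge0,\ y\ge0,\ x>0,\ |w|\le x\}$. On this cone, define
$$V=m+\frac{w^2}{2x}.$$
Both $V$ and $m$ are comparable to $\|\theta\|$ there. Steps of $F$ and $D$ preserve $m$, and they increase neither $w^2/x$ nor $|w|/x$.

For a step of $L_\pm$, put $\lambda=a\epsilon$ and $t=\pm w/x$. The mass changes by $-\epsilon y-\lambda tx$. The new value of $x$ is $(1-\lambda)x$, and the new value of $\pm w$ is $\big((1-\lambda)t+\lambda(1-t)\big)x$. Therefore
$$\Delta V=-\epsilon y+x\left(\frac{\lambda^2(1-t)^2}{2(1-\lambda)}-\frac32\lambda t^2\right).\tag{9}$$

### D.3 Bounding $g$ from above

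Start in the cone with $x\le y$. Such vectors span $\mathbb R^4$, so their growth controls $G_k$. By (9), a step of $L_\pm$ has $\Delta V\le\epsilon(4\epsilon x-y)$. Lemma 12 with $s=4\epsilon$ bounds the relative increase of $\bar V_k$ in each step, and gives
$$g\le\epsilon\,(8\epsilon/\delta)^{1/(1-a+\delta)}.$$
If $a<1$, take $\delta=1/\log\frac1\epsilon$ to get $g\le C\epsilon\,(\epsilon\log\frac1\epsilon)^{1/(1-a)}$. If $a=1$, take $\delta=16\epsilon$ to get $g\le2^{-1/(16\epsilon)}$.

### D.4 Bounding $g$ from below

Start in the cone with $w=0$, and repeat the following round. First take the steps of Lemma 13. Then take $N$ steps of $L_\pm$, each time choosing the sign so that $t\le0$.

Let $\lambda'=\lambda/(1-\lambda)\le2\lambda$. A step of $L_\pm$ with $t\in[-\lambda',0]$ changes $\pm w/x$ to $(1-\lambda')t+\lambda'\in[0,\lambda']$. Hence $|w|\le\lambda'x$ throughout, and the bracket in (9) is at least $\lambda^2/2-6\lambda^3\ge\lambda^2/4$.

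Let $x,y$ be the values just before the last $N$ steps. During these steps, the $x$-coordinate stays in $[x/4,x]$, and the terms $\epsilon y_k$ sum to at most $y$. At the end, $V-m\le2\lambda^2x$. So the round increases $m$ by at least
$$\frac{N\lambda^2x}{16}-y-2\lambda^2x\ \ge\ \frac{a^2\epsilon}{32}\,x-y.$$

If $a<1$, use Lemma 13 with $\eta^{1-a}=a^2\epsilon/512$. The increase is then at least $\eta m$, and the round has $O(\epsilon^{-1}\log\frac1\epsilon)$ steps. Thus $g\ge c\,\epsilon^{1+1/(1-a)}/\log\frac1\epsilon$.

If $a=1$, take $J=\lceil64/\epsilon^2\rceil$. Then $y\le\epsilon x/64$, so the increase is at least $\epsilon x/64\ge e^{-C/\epsilon}m$. The round has $O(\epsilon^{-2})$ steps, so $g\ge e^{-C/\epsilon}$.

Lemma 3 now gives the theorem. ∎

## Appendix E. Proof of Theorem 8

Each example is described by a finite list of *words*. A word is a finite sequence of matrices, applied from left to right. We add the one-letter word $-RI$ to the list. The chain reads an i.i.d. uniform sequence of words, and its state is the current word together with the position in it.

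This chain is irreducible and aperiodic, and $\bar A$ is Hurwitz for a large constant $R$. The added word multiplies $\theta$ by a scalar in $(0,1)$. Every path consists of complete words, except at its two ends. So it suffices to study products of the listed words.

Coordinates that are not mentioned have zero derivative. Note that the word $(B,-B)$ acts as $I-\epsilon^2B^2$.

### E.1 Part (a)

Use coordinates $u_1,\dots,u_d$ and the words $S$ and $(B,-B)$, where
$$S:\ \dot u_{j+1}=u_j\ \ (1\le j<d),\qquad B:\ \dot u_1=u_1-u_d.$$
Since $B^2=B$, the second word adds $\epsilon^2(u_d-u_1)$ to $u_1$. Both words preserve the nonnegative orthant.

Put $\eta=\epsilon^{1/d}$ and $V=\sum_j\eta^{j-d}u_j$. The first word changes $V$ by $\epsilon\eta(V-u_d)$. The second changes it by an amount between $\epsilon\eta u_d-\epsilon^2V$ and $\epsilon\eta u_d$.

Thus each word multiplies $V$ by at most $1+\epsilon\eta$. The first followed by the second multiplies it by at least $1+\epsilon\eta-2\epsilon^2$. Since $d\ge2$, we get $g=\Theta(\epsilon^{1+1/d})$, and Lemma 3 applies.

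### E.2 Part (b)

Write $\nu=1/(r-1)=q-a$, with an integer $q\ge2$ and $a\in(0,1]$. Use the $q+2$ coordinates $u_1,\dots,u_{q-1},z,y,x$. Let $F$ and $D$ act on $(z,y,x)$ as in (5), and define
$$
\begin{aligned}
S&:\ \dot u_{j+1}=u_j\ \ (1\le j\le q-2),\quad\dot z=u_{q-1},\\
B&:\ \dot y=x,\quad\dot u_1=-y,\\
L&:\ \dot z=ax,\quad\dot y=-y,\quad\dot x=-ax.
\end{aligned}
$$
The words are $F$, $D$, $S$ and $\mathsf H=(B,-B,L)$. The word $\mathsf H$ adds $\epsilon^2x$ to $u_1$ and then takes a step of $L$. All four words preserve the nonnegative orthant.

For $\eta>0$, put $V=m+\sum_{j<q}\eta^{j-q}u_j$. The words $F$ and $D$ preserve $V$, while
$$S:\ \Delta V=\epsilon\eta(V-m),\qquad\mathsf H:\ \Delta V=\epsilon\big(\epsilon\eta^{1-q}x-y\big).\tag{10}$$

For the upper bound, take $\delta=1/\log\frac1\epsilon$ and $\eta^{\nu+\delta}=2\epsilon/\delta$. Start in the orthant with $x\le y$; such vectors span the space. Apply Lemma 12 at the ends of words, with $s=\epsilon\eta^{1-q}$. Since $2s/\delta=\eta^{1-a+\delta}$, every word has $\Delta V\le\epsilon\eta\bar V$. Hence
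$$g\le\epsilon\eta\le C\epsilon\,\big(\epsilon\log\tfrac1\epsilon\big)^{1/\nu}.$$

For the lower bound, take $\eta^\nu=\epsilon/64$. A round consists of $N$ steps of $S$, then the steps of Lemma 13 for this $\eta$, and then $N$ copies of $\mathsf H$.

Let $V,m$ be the values at the start of the round. By (10), the steps of $S$ increase $V$ by at least $\eta(V-m)$, and they raise the mass to some $m'\ge m$. Let $x,y$ be the values before the first $\mathsf H$. The $x$-coordinate then stays above $x/4$, so the copies of $\mathsf H$ increase $V$ by at least
$$\frac{\epsilon\eta^{1-q}x}4-y\ \ge\ \Big(\frac{\epsilon\eta^{1-\nu}}{32}-\eta\Big)m'=\eta m'.$$
Thus $V$ is multiplied by at least $1+\eta$ in $O(\epsilon^{-1}\log\frac1\epsilon)$ steps. We conclude that $g=\tilde\Theta(\epsilon^{1+1/\nu})=\tilde\Theta(\epsilon^r)$, and Lemma 3 applies.

### E.3 Part (c)

Use coordinates $z,y_1,y_2,y_3$, and now let $m$ be their sum. There are three words.

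- $\mathsf F$ is one step of $\dot z=-3z$, $\dot y_1=\dot y_2=\dot y_3=z$.
- $\mathsf D$ consists, for $j=1,2,3$, of $j$ steps of $\dot y_j=-y_j$, $\dot z=y_j$. It multiplies $y_j$ by $(1-\epsilon)^j$.
- $\mathsf H$ adds $\epsilon^3y_1/16-\epsilon(y_1-4y_2+4y_3)$ to $z$ and then applies $\mathsf D$.

To see that $\mathsf H$ is a word whose letters do not depend on $\epsilon$, let $E_{ij}(s)=I+se_ie_j^\top$. For distinct $i,j,l$,
$$E_{ij}(s)E_{jl}(t)E_{ij}(-s)E_{jl}(-t)=E_{il}(st).$$
Using this identity twice expresses the addition of $\epsilon^3y_1/16$ as ten steps. The other addition is one step.

Put $\omega_j=(1-\epsilon)^j$. Consider the cone of vectors with $z\ge0$ and
$$(y_1,y_2,y_3)=\sum_{j\ge0}f_j\,(\omega_j,\omega_j^2,\omega_j^3),$$
where $f_j\ge0$ and the sum is finite. This cone spans $\mathbb R^4$. The words $\mathsf F$ and $\mathsf D$ preserve both the cone and $m$. The word $\mathsf H$ changes $m$ by
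$$\epsilon\sum_jf_j\omega_j\Big(\frac{\epsilon^2}{16}-(1-2\omega_j)^2\Big).\tag{11}$$
This is at least $-\epsilon y_1$, and $\mathsf D$ adds at least $\epsilon y_1$ to $z$. So $\mathsf H$ also preserves the cone.

Suppose $(1-\epsilon)^{n+1/2}=1/2$. Then $|1-2\omega_j|\ge1-\sqrt{1-\epsilon}\ge\epsilon/2$ for every $j$. By (11), $m$ never increases. Hence $g=0$ and $p^*=\infty$.

Suppose instead that $(1-\epsilon)^n=1/2$. Apply $\mathsf F$, then $n$ copies of $\mathsf D$, then $\mathsf H$, and then $J$ copies of $\mathsf D$. As $J\to\infty$, the product converges. By (11), its limit maps $(1,0,0,0)$ to $(1+\epsilon^4/32)(1,0,0,0)$. So the product has spectral radius greater than $1$ for some finite $J$. Hence $g>0$ and $p^*<\infty$. ∎

## Appendix F. Proof of Theorem 11

For $v=(\theta,w)$, we have
$$\|(I+\epsilon A)v\|^2=\|v\|^2-2\epsilon\,w^\top Hw+\epsilon^2\|Av\|^2.\tag{12}$$
Thus $G_k\le e^{C\epsilon^2k}$, and (2) and (3) give the first claim. For the second, we construct a path showing that $g\ge c\epsilon^2$.

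**The path.** Fix a closed path that visits every state. The stationary edge flow of the chain with distribution $\mu$ is positive on every edge. For a large constant $R$, subtracting the edge counts of the closed path from $R$ times this flow leaves a nonnegative circulation. Write this circulation as a combination of simple cycles with weights $\beta_j\ge0$.

In round $t=0,1,\dots$, follow the closed path and insert the $j$th cycle $\lfloor(t+1)\beta_j\rfloor-\lfloor t\beta_j\rfloor$ times. Each round has bounded length and visits every state. After $t$ rounds, the visit counts are $tR\mu+O(1)$. So, along the resulting path $i_0,i_1,\dots$, the sums $\Sigma_k=\sum_{j<k}(A(i_j)-A_\mu)$ are bounded.

**The size of $w$.** Let $K=\ker M_\mu\times\{0\}$, which is nonzero by hypothesis. Both $A_\mu$ and $A_\mu^\top$ vanish on $K$, so $K^\perp$ is invariant under $A_\mu$. By the eigenvalue computation in Section 3.2, $A_\mu$ is Hurwitz on $K^\perp$. Choose a norm $|\cdot|$ on $K^\perp$ in which $I+\epsilon A_\mu$ contracts by the factor $1-c_2\epsilon$ for all small $\epsilon$.

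Take $0\ne v_0\in K$, and put $v_k=\Gamma_kv_0$ and $\tilde v_k=(I-\epsilon\Sigma_k)v_k$. Then, uniformly in $k$,
$$\tilde v_{k+1}=\big(I+\epsilon A_\mu+O(\epsilon^2)\big)\tilde v_k.$$
Write $\tilde v_k=u_k+u_k^\perp$, with $u_k\in K$ and $u_k^\perp\in K^\perp$. Whenever $|u_k^\perp|\le\|u_k\|$, we have
$$|u_{k+1}^\perp|\le(1-c_2\epsilon)|u_k^\perp|+C_2\epsilon^2\|u_k\|,\qquad\|u_{k+1}\|\ge(1-C_2\epsilon^2)\|u_k\|.$$
By induction, $|u_k^\perp|\le(2C_2/c_2)\,\epsilon\|u_k\|$ for all $k$. Hence the $w$-component of $v_k$ has norm $O(\epsilon\|v_k\|)$.

**The growth.** The negative term in (12) is therefore $O(\epsilon^3\|v_k\|^2)$. On the other hand, $\max_i\|A(i)v\|\ge\|\bar Av\|\ge c\|v\|$ for every $v$. Each round visits every state, and $v_k$ changes by a relative amount $O(\epsilon)$ within it. So (12) shows that each round multiplies $\|v_k\|^2$ by at least $1+c\epsilon^2$. Thus $g\ge c\epsilon^2$, and Lemma 3 completes the proof. ∎
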